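\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Smoothness Thresholds for Random Input Sampling in Black Box Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic model $h:[0,1]^n\to\R^m$ produces outputs with a prescribed density $f$ if its input has density $f(h(x))/q(h(x))$, where the probing term $q$ is the output density under uniform input. We determine how smooth a black box model must be for this distribution to be sampled from evaluations of $h$ alone. If $h$ has H\"older smoothness $r>n-m+1$, the exponent of the Morse--Sard theorem, an exact sample takes a bounded expected number of evaluations for every bounded $f$. No smoothness or lower bound is required of $q$. At $r=n-m+1$ the expected cost can be infinite. Below this value, every algorithm that stops almost surely has total variation error arbitrarily close to one in the worst case. As an application we show that, for $m\ge2$, allowing any input distribution with the right output lowers the threshold for solvability to exactly $(n-m)/2+1$.
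\end{abstract}

\begin{keywords}
Models with Random Input, Exact Sampling, Query Complexity, Morse--Sard Theorem
\end{keywords}

\begin{AMS}
65C05, 65C20, 65Y20, 58K05
\end{AMS}

\section{Introduction}
A sampling algorithm is normally given a density that it can evaluate, at least up to a constant. This is not so when the target is specified through a model. Suppose that a routine evaluates a map $h:[0,1]^n\to\R^m$, and that we need a random input $X$ for which $h(X)$ has a prescribed density $f$.

Mahmutoglu, Erdogan and Demir \cite{med} solve this problem by probing the model. If $U$ is uniform and $q$ is the density of $h(U)$, then
\begin{equation}\label{eq:pi}
\pi_h(dx)=\frac{f(h(x))}{q(h(x))}\,dx
\end{equation}
has the required image. They sample it by inserting the probing term $q$ into the Metropolis--Hastings ratio. The same formula underlies Bayesian melding \cite{poole} and data-consistent inversion \cite{butler}.

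The probing term is rarely known, and \cite{med} suggests replacing it by a density estimate. The closest error analysis that we know is that of Butler, Jakeman and Wildey \cite{butler}. With $N$ probes, their error bound for $q$ has order $(\log N/N)^{s/(2s+m)}$ if $q$ has $s$ uniformly continuous derivatives. This hypothesis concerns the unknown $q$, and it fails already for $h(x)=x^2$. Related methods treat a known density ratio \cite{block}, post-processing of draws from a black box generator \cite{jiang}, asymptotically exact chains on one fibre of a differentiable model \cite{graham}, and manifolds with known polynomial equations \cite{breiding}.

The regularity conditions on $h$ are left unspecified in \cite{med}. Formula (\ref{eq:pi}) needs almost none, but an algorithm that knows $h$ only through its values does. How smooth must $h$ be, and how far can one then improve on estimating $q$?

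Put $d=n-m$ and let $r$ be the H\"older smoothness of $h$. For $r>d+1$ we remove the error altogether: $\pi_h$ can be sampled exactly with $O(\|f\|_\infty)$ expected evaluations, whatever critical points $h$ has (Theorem \ref{thm:exact}). For Lipschitz $f$ the best exponent of $\|f\|_\infty$ is $(d+1)/r$. For $r=d+1$ a finite expected cost is impossible in general (Proposition \ref{prop:end}). For $r<d+1$ no algorithm has any worst case accuracy, however long it runs (Theorem \ref{thm:fail}).

As noted in \cite{med}, other input distributions can give the same output. For $m\ge2$ we show that one of them can be sampled if $r>d/2+1$ (Theorem \ref{thm:other}), and in general none if $r<d/2+1$ (Theorem \ref{thm:fail}). All costs count model evaluations only. The constants depend on $n,m,r$, and we make no claim about arithmetic cost.

The number $d+1$ is the exponent in Sard's theorem \cite{sard}. Our hard models combine singular maps of the type found by Whitney, Kaufman and Bates \cite{whitney,kaufman,bates} with digit scrambling in the manner of Owen \cite{owen}. Our sampler makes random decisions from converging bounds, as in the series method \cite{devroye}. Its analysis uses the polynomial approximation technique of Yomdin \cite{yomdin83,yomdin87}. The main new estimate, Lemma \ref{lem:stab}, bounds the \emph{relative} change of the output density of a polynomial map under all small $C^1$ perturbations at once. Other regularity properties of these densities are studied in \cite{kosov}.

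We first collect some background and give two small examples. We then construct the hard models, develop the exact sampler, and finish with the application to other input distributions.

\section{Background}
Throughout, $\Omega=[0,1]^n$, $1\le m\le n$ and $d=n-m$. We write $|E|$ for Lebesgue measure, $B(y,\tau)$ for a closed ball and $E^\tau$ for the closed $\tau$-neighbourhood of $E$. The positive constants $c,C$ may change from line to line. They depend only on $n,m,r$ and on auxiliary parameters that are held fixed, such as $\eta$ or $p$.

\begin{definition}
Write $r=\kappa+\alpha$ with an integer $\kappa\ge0$ and $0<\alpha\le1$. For a probability density $f$ on $\R^m$, the class $\cH_r(f)$ consists of the maps $h:\Omega\to\R^m$ with the following properties. The partial derivatives of order at most $\kappa$ of each component are bounded by $1$, and those of order $\kappa$ are $\alpha$-H\"older with constant $1$. The variable $h(U)$ has a density $q$, and $f=0$ almost everywhere on $\{q=0\}$.
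\end{definition}

The last sentence only ensures that (\ref{eq:pi}) is a probability distribution with image $f$. We may assume that $f$ vanishes outside $[-1,1]^m$.

\begin{definition}
A sampler knows $n,m,r,f$. Using a random seed and Borel rules, it chooses points of $\Omega$ adaptively, receives the exact values of $h$ there, and may stop and return any point $X\in\Omega$. Its number of evaluations is $N$. It is exact if, for every $h\in\cH_r(f)$, it stops almost surely and $X$ has distribution $\pi_h$.
\end{definition}

We call a set or map \emph{tame} if it belongs to a semialgebraic family that depends only on the same data as the constants. Coefficients of polynomials and radii such as $\tau$ are parameters of the family. We use the following standard facts.

\smallskip
(T1) \cite{dries} First order definitions preserve tameness, and a point can be chosen tamely from each nonempty fibre of a tame set. A tame set has at most $C$ components and a null boundary. A tame function of one variable is $C^1$ and monotone on each of at most $C$ pieces. A tame map is $C^1$ on a tame open set that exhausts its domain up to a null set. Almost every fibre of a polynomial map $\R^n\to\R^k$ has dimension at most $n-k$.

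(T2) \cite[Chapter 6, \S2]{dries} Let $\Phi$ be a bounded tame map on $\Gamma\times(0,1)^e$ that is continuous in its second argument. Then $\Gamma$ splits into at most $C$ tame pieces $\Gamma_i$ such that $\Phi$ is continuous on each $\Gamma_i\times(0,1)^e$.

(T3) (Yomdin--Gromov parametrization in families \cite{gromov}, \cite[\S5]{pila}.) Fix $l$, and let $Z_y$, $y\in\Gamma$, be a tame family of nonempty subsets of a unit cube, each of dimension at most $e$. There are at most $C$ tame maps $\Psi_\nu$ on $\Gamma\times(0,1)^e$ such that, for each $y$, the maps $\Psi_\nu(y,\cdot)$ have $C^l$ norm at most $C$ and the union of their images is $Z_y$. In particular $Z_y$ meets at most $C\delta^{-e}$ cubes of a grid of mesh $\delta\le1$.
\smallskip

We also need to express that a function is concentrated near a hypersurface. For $y\in\R^k$, let $\hat y_i$ be $y$ with its $i$th coordinate deleted.

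\begin{definition}\label{def:thin}
A Borel function $u\ge0$ on $\R^k$ is $\theta$-thin if
\[
\int u(y)\min_i w_i(\hat y_i)\,dy\le\theta\sum_{i=1}^k\int_{\R^{k-1}}w_i
\]
for all Borel $w_1,\dots,w_k\ge0$. For $k=1$ this means $\int u\le\theta$. A set is $\theta$-thin if its indicator is.
\end{definition}

Thinness constants add under sums and integrals of functions. If the integral of $u$ is at most $\theta$ on every line parallel to one fixed axis, then $u$ is $\theta$-thin.

\begin{lemma}\label{lem:thin}
{\rm(a)} If $E$ is tame, then $E^\tau\setminus E$ is $C\tau$-thin.

{\rm(b)} If $\phi:\R^k\to[A_1,A_2]$ is tame and $A_1>0$, then the oscillation $\osc_{B(y,\tau)}\log\phi$ is a $C\tau\log(A_2/A_1)$-thin function of $y$.

{\rm(c)} If $\phi$ is a tame map from a subset of $\R^k$ to a unit cube, then $\|D\phi\|$, taken to be zero where undefined, is $C$-thin.
\end{lemma}
\begin{proof}
For (a), put $E_0=E$ and obtain $E_i$ by thickening $E_{i-1}$ by $2\tau$ in both directions along the $i$th axis. By (T1), $E_i\setminus E_{i-1}$ has length at most $C\tau$ on each line parallel to that axis. Also $E^\tau\subset E_k$. For (b), apply (a) in
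\[
\sup_{B(y,\tau)}\log\phi-\log\phi(y)\le\int_{A_1}^{A_2}1_{\{\phi>s\}^\tau\setminus\{\phi>s\}}(y)\,\frac{ds}{s},
\]
and treat the infimum in the same way with sublevel sets. For (c), piecewise monotonicity gives $\int|\partial_i\phi|\,dy_i\le C$.
\end{proof}

\section{Two Illustrative Examples}
A bump of width $\delta$ in a model of smoothness $r$ can have height $\delta^r$. If it involves $d+1$ input variables, it contributes about $\delta^{d+1-r}$ to the probing term. Two examples show what it costs to look for such bumps.

Write $x=(v,z)$ with $v\in[0,1]^{m-1}$ and $z\in[0,1]^{d+1}$. Let
\[
\phi(z)=\prod_i\exp\Big(4-\frac1{z_i(1-z_i)}\Big)
\]
in the open unit cube, and let $\phi=0$ elsewhere. For a dyadic cube $I\subset[0,1]^{d+1}$ of side $\delta=2^{-j}$, let $\phi_I$ be $\phi$ rescaled to $I$. A small constant $\sigma>0$ will ensure the derivative bounds. The last component of each model below is piecewise analytic and nonconstant on each piece, so $h(U)$ has a density.

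Fix a smooth density supported inside $(0,1)^m$, and obtain $f_\delta$ from it by rescaling the last coordinate by $\sigma\delta^r$. Then $\|f_\delta\|_\infty$ has order $\delta^{-r}$, and the Lipschitz constant of $f_\delta$ is $O(\delta^{-2r})$. The usual hidden bump argument gives the following bound.

\begin{proposition}\label{prop:needle}
Let $\delta$ be small. Suppose that the distribution of $h(X)$ is within total variation distance $1/4$ of $f_\delta$ for every $h\in\cH_r(f_\delta)$. Then $\E N\ge c\|f_\delta\|_\infty^{(d+1)/r}$ for some such $h$.
\end{proposition}
\begin{proof}
The models $h_I=(v,\sigma\delta^r(\phi_I-\sum_{I'\ne I}\phi_{I'}))$ belong to $\cH_r(f_\delta)$. Suppose that $\E N\le t$ on each. On $h_I$, the returned $z$ is interior to $I$ with probability at least $3/4$. Hence, with probability at least $1/2$, one of the first $4t+1$ evaluated or returned points has $z$ interior to $I$. Until then the run agrees with the run on the map in which all bumps are negative. Summing over $I$ gives $4t+1\ge\delta^{-(d+1)}/2$.
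\end{proof}

At $r=d+1$ the costs of the different scales accumulate on a single model.

\begin{proposition}\label{prop:end}
Let $r=d+1$. There are a uniform density $f$ on a box and a $C^\infty$ model $h_0\in\cH_r(f)$ on which every exact sampler has $\E N=\infty$.
\end{proposition}
\begin{proof}
Put $\psi(s)=(s-\frac12)e^{-1/s}$ and $h_0=(v,\sigma\psi(z_1))$. Let $f$ be uniform on $[0,1]^{m-1}\times(0,\sigma\psi(1))$. On this box the probing term $q_0$ lies between two positive constants.

Let $j$ be large and $\delta=2^{-j}$. At least $c\delta^{-r}/j$ dyadic cubes $I$ of side $\delta$ lie in $\{z_1\le1/(rj)\}$, where $-\delta^r\le\psi\le0$ and $|\psi'|\le\delta^r$. For each of them let $h_I=h_0+(0,3\sigma\delta^r\phi_I)\in\cH_r(f)$. Put
\[
E_j=[0,1]^{m-1}\times(\sigma\delta^r/2,\sigma\delta^r],\qquad A_j=h_0^{-1}(E_j).
\]
Consider the lines in the $z_1$ direction that meet $\{\phi_I\ge2/3\}$. They form a set of measure $c\delta^d$. On each, the last component of $h_I$ covers $(0,\sigma\delta^r]$ inside $I$ with slope at most $C\delta^{r-1}$. So on $E_j$ the probing term of $h_I$ is at least $q_0+c\delta^{d+1-r}\ge(1+c)q_0$. Since $h_I=h_0$ on $A_j$,
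\[
\pi_{h_0}(A_j)-\pi_{h_I}(A_j)\ge c\,\pi_{h_0}(A_j)\ge c\delta^r .
\]
A run on $h_0$ that never evaluates inside $I$ is also a run on $h_I$. Thus on $h_0$, with probability at least $c\delta^r$, the sampler both evaluates inside $I$ and returns a point of $A_j$. Summing over $I$ gives $\E[N1_{\{X\in A_j\}}]\ge c/j$. The sets $A_j$ are disjoint, so $\E N=\infty$.
\end{proof}

\section{Failure of All Samplers on Scrambled Models}
For $r<d+1$, almost all of the input mass can sit on a Cantor set whose image fills the support of $f$. We alter the model at one very fine scale of this set. The probing term then changes drastically, while the sampler almost never notices.

\begin{theorem}\label{thm:fail}
Let $0<\varepsilon<1/5$. In each of the following cases there is a uniform density $f$ on a box such that every sampler that stops almost surely on all of $\cH_r(f)$ fails as stated on some $h\in\cH_r(f)$.

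{\rm(i)} If $r<d+1$, the distribution of $X$ is at total variation distance at least $1-5\varepsilon$ from $\pi_h$.

{\rm(ii)} If $m\ge2$ and $r<d/2+1$, the distribution of $h(X)$ is at total variation distance at least $1-4\varepsilon$ from $f$.

The model satisfies $f\le Cq$, with $C$ independent of the sampler.
\end{theorem}
\begin{proof}
Put $k=1$ in case (i) and $k=2$ in case (ii), so that $rk<d+k$. We construct maps $w:[0,1]^{d+k}\to\R^k$ and set $h(v,z)=(v,\sigma w(z))$ for $v\in[0,1]^{m-k}$. The density $f$ is uniform on $[0,1]^{m-k}\times[0,\sigma]^k$.

Let $L$ be a large power of two and let $\beta$ be the least power of two exceeding $L^r$. Put $A=L^{d+k}$ and $a=\beta^k$. As $rk<d+k$, we can arrange $1/a\le\varepsilon$ and $a/A\le\varepsilon$.

\emph{The models.} The core of level $0$ is $[0,1]^{d+k}$. Divide each core of level $j-1$ into $A$ congruent cubes, the tiles of level $j$. The core of such a tile is the concentric closed cube smaller by the factor $1-c/j^2$, and the rest of the tile is its frame. Let $K$ be the set of points lying in a core of every level. Take $c$ so small that $1-|K|\le\varepsilon a/A$.

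A labelling gives each tile a digit in $\{1,\dots,a\}$. It assigns output boxes to the cores recursively. The root receives $[0,1]^k$. The box of a parent is divided into $a$ congruent cubes, and the digit of a child selects one of them.

For a tile $T$, let $\xi_T\ne0$ be the vector from the centre of its parent's box to the centre of its own. Let $\chi_T$ be a product of smooth one dimensional cutoffs that equals $1$ on the core, vanishes outside $T$, and has nonzero gradient in the interior of the frame. At level $j$ its derivatives of order $l$ can be taken to be $O((j^2L^j)^l)$. Define
\[
w=(\tfrac12,\dots,\tfrac12)+\sum_T\xi_T\chi_T .
\]
The terms of level $j$ together have H\"older norm at most $C\beta^{-j}(j^2L^j)^r$, which is summable. A point of $K$ is mapped to the intersection of its nested boxes.

If $k=2$, we add for each tile of level $j$ the term
\[
\zeta_j\,\xi_T^\perp\,\chi_T(1-\chi_T)\langle\omega_j,z\rangle .
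\]
Here $\xi_T^\perp$ is $\xi_T$ turned by a right angle, and the unit vector $\omega_j$ is almost nowhere parallel to $\nabla\chi_T$ on the frames. This excludes only countably many directions. Each frame is then mapped into a rectangle of area $O(\zeta_j)$. Choose $\zeta_j>0$ so small that the norms remain summable and the image $G$ of all frames has $|G|\le\varepsilon$, for every labelling.

In both cases $w$ has rank $k$ almost everywhere off $K$. So the image of Lebesgue measure off $K$ has a density $q'$, with $\int q'=1-|K|$. One value of $\sigma$ gives the derivative bounds for all labellings.

\emph{Two random labellings.} In the balanced labelling, independently for each core, the digits of its children are uniformly random subject to each digit being used $A/a$ times. Lebesgue measure on $K$ is then mapped to the constant density $|K|$ on $[0,1]^k$.

The lopsided labelling differs only at one level $j$. For each output box of level $j-1$, independently choose a uniformly random heavy digit. In each core with that box, use the heavy digit $A-a+1$ times and every other digit once, in an independent uniformly random arrangement. Call the tiles with the other digits light, and let $K'$ be the part of $K$ in light tiles. Let $H$ be the union of the level $j$ boxes selected by heavy digits, so that $|H|=1/a$. The image of Lebesgue measure on $K$ now has density $\rho=|K|a/A$ on $[0,1]^k\setminus H$, all of it coming from $K'$, and a larger density on $H$.

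Both labellings therefore give models in $\cH_r(f)$ with $f\le q/\rho$.

\emph{Indistinguishability.} Say that $z$ is visited if some $(v,z)$ is evaluated or returned. Under the balanced labelling, distinct visited points of $K$ almost surely have distinct digit sequences. To see this, fix $i$ and a tile $T$, and consider the event that the $i$th visited point lies in $K$ and is the first to lie in $T$. This event, that point and the digit sequences of the earlier points are determined by the seed and the digits of tiles that are not strict descendants of $T$. Given these, the digits of the point below $T$ are independent and uniform. The assertion follows because there are countably many pairs $(i,T)$.

Call a run clean at level $j$ if it stops and distinct level $j$ tiles with visited interiors have parents with distinct boxes. A point outside $K$ lies in finitely many tiles. Hence almost every balanced run is clean at all large levels. Fix $j$ at which the probability of a clean run is at least $1-\varepsilon$, and use this $j$ in the lopsided labelling.

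Condition on the seed and on all digits at levels other than $j$. Each value of $w$ depends on at most one remaining digit. Under either labelling, digits of level $j$ tiles with distinct parent boxes are independent and uniform. So each clean run has the same probability under both. Under the lopsided labelling, each of these tiles is light with probability $(a-1)/A\le\varepsilon$, even given all their digits. Consequently the returned $z$ satisfies
\begin{equation}\label{eq:light}
\Pr(z\in K')\le2\varepsilon
\end{equation}
on average over lopsided labellings, and hence for one of them.

\emph{The errors.} In case (i),
\[
\pi_h(z\in K')=\int_{[0,1]\setminus H}\frac{\rho}{\rho+q'}\ge1-|H|-\frac{1-|K|}{\rho}\ge1-3\varepsilon ,
\]
and we compare this with (\ref{eq:light}). In case (ii), $z\notin K'$ implies $w(z)\in G\cup H$. That event has probability at least $1-2\varepsilon$ under the sampler and at most $2\varepsilon$ under $f$.
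\end{proof}

In particular, Theorem \ref{thm:fail} applies to the modified Metropolis--Hastings algorithm of \cite{med}, with any density estimator and any almost surely finite stopping rule.

\section{Exact Sampling with a Bracketed Probing Term}\label{sec:exact}
Above the threshold we replace the estimate of $q$ by certified lower and upper bounds, and refine them only when a random decision requires it. For $0\le a\le b\le\infty$, put $\gap(a,b)=1-a/b$, with value $0$ if $b=0$ and value $1$ if $b=\infty$. We first show that a polynomial approximation of a map gives tight bounds at most output values.

\begin{lemma}\label{lem:stab}
Fix $0<\eta<1$. Let $P:\R^n\to\R^m$ be a polynomial map of degree at most $\kappa$ with coefficients bounded by $C$, and let $0<\tau\le C$. Let $a(y)$ and $b(y)$ be the infimum and supremum of $|g^{-1}(E)|/|E|$ over all Borel sets $E\subset B(y,\tau)$ of positive measure and all $C^1$ maps $g:\Omega\to\R^m$ with $|g-P|\le\tau$ and $\|Dg-DP\|\le\tau$. Then $\gap(a,b)$ is bounded by a $C\tau^{1-\eta}$-thin function.
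\end{lemma}
\begin{proof}
The gap vanishes outside a bounded set, so we may assume $\tau<1/4$. All fibres are taken inside $\Omega$. When $d=0$, the cube $(0,1)^d$ is a point of mass one.

\emph{Regular values.} Let $J=\det(DP\,DP^T)^{1/2}$. Let $\Gamma$ be the set of $y\in P([\tau,1-\tau]^n)$ such that $J>\tau^m$ on all of $P^{-1}(y)$. We claim that $P(\Omega)\setminus\Gamma$ is $C\tau$-thin. Lemma \ref{lem:thin}(a) handles the part outside $P([\tau,1-\tau]^n)$. On the rest, choose tamely $x(y)\in P^{-1}(y)$ with $J(x(y))\le\tau^m$. The least singular value of $DP(x(y))$ is at most $\tau$, and $DP\,Dx$ is the identity almost everywhere. So $1\le\tau\|Dx\|$ almost everywhere on this set, and Lemma \ref{lem:thin}(c) proves the claim.

For $y\in\Gamma$, the fibre has a point of $[\tau,1-\tau]^n$, where the least singular value of $DP$ is at least $c\tau^m$. The second derivatives of $P$ are bounded. By the implicit function theorem, the fibre contains a graph over a $d$-dimensional ball of radius $c\tau^m$. Hence
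\begin{equation}\label{eq:fibre}
\int_{P^{-1}(y)}J^{-1}\,d\mathrm{vol}_d\ge c\tau^{md}.
\end{equation}

\emph{Charts.} Let $l=\lceil2mn^2/\eta\rceil$. Apply (T3), with $l+1$ derivatives, to
\[
Z_y=\{(x,s)\in\Omega\times[0,1]:P(x)=y,\ sJ(x)^2=\tau^{2m}\},\qquad y\in\Gamma .
\]
Write the resulting maps as $(\Phi_\nu,s_\nu)(y,t)$ with $t\in(0,1)^d$. Put
\[
W_\nu=\frac{\det(\partial_t\Phi_\nu^T\,\partial_t\Phi_\nu)^{1/2}}{J(\Phi_\nu)},\qquad F(y)=\max_\nu\sup_tW_\nu(y,t).
\]
By (\ref{eq:fibre}) and the definition of $\Gamma$, we have $c\tau^{md}\le F\le C\tau^{-m}$.

The function $W_\nu^2=\tau^{-2m}s_\nu\det(\partial_t\Phi_\nu^T\partial_t\Phi_\nu)$ has $C^l$ norm at most $C\tau^{-2m}$ in $t$. Taylor's formula on cubes of side $\rho<1$ and the equivalence of norms on polynomials give
\[
\sup_tW_\nu^2\le C\rho^{-d}\int W_\nu^2\,dt+C\rho^l\tau^{-2m}.
\]
For $\rho=c\tau^{\eta/n}$ with $c$ small, the last term is at most $F^2/2$. Since $W_\nu^2\le FW_\nu$, it follows that $\sum_\nu\int W_\nu\,dt\ge c\tau^\eta F$.

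The charts may overlap. Let $\mu(x)$ count the pairs $(\nu,t)$ with $\Phi_\nu(P(x),t)=x$ and $W_\nu(P(x),t)>0$. These solutions are isolated, so $\mu\le C$. Put $\widetilde W_\nu=W_\nu/\mu(\Phi_\nu)$ where $W_\nu>0$, and $\widetilde W_\nu=0$ elsewhere, including $y\notin\Gamma$. Then
\begin{equation}\label{eq:reverse}
\sum_\nu\int\widetilde W_\nu(y,t)\,dt\ge c\tau^\eta F(y),\qquad y\in\Gamma .
\end{equation}
For Borel $A\subset P^{-1}(\Gamma)$, the coarea and area formulas give
\begin{equation}\label{eq:volume}
|A|=\sum_\nu\int_{(0,1)^d}\int_\Gamma1_A(\Phi_\nu(z,t))\,\widetilde W_\nu(z,t)\,dz\,dt .
\end{equation}

\emph{Dependence of the charts on $y$.} Let $O$ be a tame open subset of full measure in $\Gamma\times(0,1)^d$ on which all $\Phi_\nu$ are $C^1$. Put
\[
G(y)=\sup\{\|\partial_y\Phi_\nu(y,t)\|:(y,t)\in O,\ \nu\text{ arbitrary}\},
\]
with $\sup\emptyset=0$. For each $\nu$, choose tamely $t(y)$ with $(y,t(y))\in O$ and $\|\partial_y\Phi_\nu(y,t(y))\|>\lambda$, wherever this is possible. (This device comes from the proof of (T3).) Almost everywhere on that set, the chain rule gives
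\[
\lambda\le\|D[\Phi_\nu(y,t(y))]\|+C\|Dt(y)\|.
\]
By Lemma \ref{lem:thin}(c), the set $\{G>\lambda\}$ is $C/\lambda$-thin.

Apply (T2) to all the $\Phi_\nu$ together. Let $Z$ be the union of $P(\Omega)\setminus\Gamma$, the set $\{G>1/(2\tau)\}$ and the boundaries of the pieces $\Gamma_i$. Then $Z^{2\tau}$ is $C\tau$-thin, and on it we bound the gap by $1$.

\emph{Comparison.} Let $y\notin Z^{2\tau}$ and $B=B(y,2\tau)$. If $B$ misses $P(\Omega)$, then $b(y)=0$. Otherwise $B$ lies inside one piece $\Gamma_i$, and $\omega(y)=\tau\sup_BG$ is at most $1/2$. For almost every $t$, the map $\Phi_\nu(\cdot,t)$ is continuous and tame on $B$, with derivative at most $\omega/\tau$ almost everywhere. It is therefore $(\omega/\tau)$-Lipschitz.

For $g$ and $E$ as in the statement, consider
\[
T(z)=g(\Phi_\nu(z,t))=z+(g-P)(\Phi_\nu(z,t)),\qquad z\in B .
\]
It differs from the identity by an $\omega$-Lipschitz map of size at most $\tau$. So $T$ is injective, it covers $B(y,\tau)$ by the contraction principle, and
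\[
(1+\omega)^{-m}|E|\le|T^{-1}(E)|\le(1-\omega)^{-m}|E|.
\]
As $g^{-1}(E)\subset P^{-1}(B)$, formula (\ref{eq:volume}) yields
\[
a(y)\ge(1+\omega)^{-m}\sum_\nu\int\inf_B\widetilde W_\nu\,dt,\qquad
b(y)\le(1-\omega)^{-m}\sum_\nu\int\sup_B\widetilde W_\nu\,dt .
\]
By (\ref{eq:reverse}), the second sum is at least $c\tau^\eta\sup_BF$. Moreover
\[
\osc_B\widetilde W_\nu\le C\,(\sup_BF)\,\osc_B\log(\widetilde W_\nu+\tau^{md}).
\]
Therefore
\[
\gap(a(y),b(y))\le2m\,\omega(y)+C\tau^{-\eta}\sum_\nu\int\osc_B\log(\widetilde W_\nu(\cdot,t)+\tau^{md})\,dt .
\]
The second term is $C\tau^{1-\eta}\log(1/\tau)$-thin by Lemma \ref{lem:thin}(b). For the first,
\[
\omega(y)\le\tau1_\Gamma(y)+\tau\int_1^{1/(2\tau)}1_{\{G>\lambda\}^{2\tau}}(y)\,d\lambda .
\]
The integrand is $C(1/\lambda+\tau)$-thin, so the right side is $C\tau\log(1/\tau)$-thin. Running the argument with $\eta/2$ absorbs the logarithms.
\end{proof}

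Now let $h\in\cH_r(f)$ with $r>1$, and let $\cD_j$ be the set of closed dyadic cubes of side $2^{-j}$ in $\Omega$. For $I\in\cD_j$, interpolate $h$ on a fixed unisolvent set rescaled to $I$. With $C$ evaluations this gives a polynomial map $P_I$ of degree at most $\kappa$. By Taylor's formula,
\begin{equation}\label{eq:interp}
|h-P_I|\le e_j,\qquad\|Dh-DP_I\|\le2^je_j\quad\text{on }I,\qquad e_j=C_12^{-jr},
\end{equation}
where we take $C_1\ge\sqrt m$. We round the coefficients to rationals, keeping (\ref{eq:interp}), so that all rules below are Borel.

The \emph{cells} of level $j$ are the half-open dyadic cubes of side $2^{-\lceil jr\rceil}$ in $\R^m$. Let $V_j(y)$ be the cell containing $y$. For $I\in\cD_j$, define $a_I(y)$ and $b_I(y)$ as the infimum and supremum of $|g^{-1}(E)|/|E|$ over Borel sets $E\subset V_j(y)^{e_j}$ of positive measure and $C^1$ maps $g:I\to\R^m$ that satisfy (\ref{eq:interp}) in place of $h$. Put $u_I=\gap(a_I,b_I)$.

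These functions are determined by $I$ and $P_I$, and they are constant on cells of level $j$. Let $q_I$ be the density of the image under $h$ of Lebesgue measure on $I$. Outside one null set, $a_I\le q_I\le b_I$ for all $I$, and $q_I$ is the sum of the densities of the children of $I$. The cost of our sampler will be controlled by
\[
S(y)=\sum_{j\ge0}(j+1)\sum_{I\in\cD_j}u_I(y).
\]

\begin{lemma}\label{lem:sum}
If $1\le p<r/(d+1)$, then $\|S\|_{L^p(\R^m)}\le C$.
\end{lemma}
\begin{proof}
Translate, magnify input and output by $2^j$, and apply Lemma \ref{lem:stab} with $\tau=2^{j+1}e_j$. Thinness constants scale like lengths. Hence for $I\in\cD_j$ the function $u_I$ is $C2^{-jr(1-\eta)}$-thin. It vanishes outside $h(I)^{4e_j}$.

Let $g$ consist of $k$ components of $h$, and fix $A\ge1$. Let $M_j^g(y)$ count the cubes $I\in\cD_j$ with $y\in g(I)^{A2^{-jr}}$. For $k=0$ this is the number $2^{jn}$. Write $\hat g_i$ for $g$ without its $i$th component.

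Suppose that functions $v_I:\R^k\to[0,1]$, $I\in\cD_j$, are $\theta$-thin and vanish outside $g(I)^{A2^{-jr}}$. Then $\sum_Iv_I(y)\le M_j^{\hat g_i}(\hat y_i)$ for each $i$. Apply Definition \ref{def:thin} to $v_I$, taking $w_i$ to be $(M_j^{\hat g_i})^{p-1}$ on $\hat g_i(I)^{A2^{-jr}}$ and zero elsewhere. Summing over $I$ gives
\begin{equation}\label{eq:sum}
\Big\|\sum_Iv_I\Big\|_p^p\le\theta\sum_{i=1}^k\|M_j^{\hat g_i}\|_p^p .
\end{equation}

We show by induction on $k$ that, for all fixed $A$ and $\eta>0$,
\begin{equation}\label{eq:count}
\|M_j^g\|_p\le C2^{j(n-k+\eta)}.
\end{equation}
This is clear for $k=0$. For $k\ge1$, fix an integer $s\ge1$. For $I\in\cD_j$, let $P$ consist of the components of $P_I$ that correspond to $g$. Let $Z_I$ be the union of the boundaries of the sets $P(I')$, over $I'\in\cD_{j+s}$ with $I'\subset I$. Let $v_I$ be the indicator of the $(A+C_1)2^{-jr}$-neighbourhood of $Z_I$. By Lemma \ref{lem:thin}(a) it is $C_s2^{-jr}$-thin.

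If $v_I(y)=0$, then $y$ is interior to $P(I')$ for every $I'\subset I$ counted by $M_{j+s}^g(y)$. All these cubes then meet a single fibre of $P$ of dimension at most $n-k$, taken over a point near $y$. By (T3) there are at most $C_02^{s(n-k)}$ of them, with $C_0$ independent of $s$. There are none unless $I$ is counted by $M_j^g(y)$. Thus
\[
M_{j+s}^g\le C_02^{s(n-k)}M_j^g+2^{sn}\sum_Iv_I .
\]
Use (\ref{eq:sum}) and the induction hypothesis, with $A+2C_1$ in place of $A$. Since $p\le r$,
\[
\Big\|\sum_Iv_I\Big\|_p\le C_s2^{-jr/p}\,2^{j(n-k+1+\eta)}\le C_s2^{j(n-k+\eta)}.
\]
Choosing $s$ with $2^{s\eta}\ge2C_0$ and iterating from the levels $j<s$ proves (\ref{eq:count}).

Finally apply (\ref{eq:sum}) to the $u_I$, and (\ref{eq:count}) with $k=m-1$. We get
\[
\Big\|\sum_{I\in\cD_j}u_I\Big\|_p\le C2^{-jr(1-\eta)/p}\,2^{j(d+1+\eta)},
\]
which decays geometrically when $\eta$ is small.
\end{proof}

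Assume now that $r>d+1$, so that $S<\infty$ almost everywhere. To \emph{bracket} $q_I(y)$ with tolerance $\varepsilon\le1/2$, start from $I$ and keep splitting every cube $I'$ with $u_{I'}(y)>\varepsilon$ into its children. This ends when $S(y)<\infty$, and each split costs $C$ evaluations. The sums of $a_{I'}(y)$ and of $b_{I'}(y)$ over the unsplit cubes enclose $q_I(y)$ and have gap at most $\varepsilon$.

We need two kinds of random decision. The first chooses a child $I'$ of $I$ with probability $q_{I'}(y)/q_I(y)$. The second, for which $I=\Omega$, tosses a coin with probability $a^*/q(y)$ for a given $a^*\le q(y)$. In either case, draw one uniform number. Bracket the densities involved with tolerances $1/2,1/4,\dots$ until its position among the cumulative probabilities is certain.

The decision has exactly the required distribution. Tolerance $\varepsilon$ locates the cumulative probabilities to within $C\varepsilon$, so tolerance $\varepsilon$ is reached with probability at most $C\varepsilon$. A cube $I'$ is therefore split with probability at most $Cu_{I'}(y)$, and the expected cost is at most
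\begin{equation}\label{eq:decision}
C\Big(1+\sum_{I'\subset I}u_{I'}(y)\Big),
\end{equation}
where the sum runs over all dyadic subcubes.

Fix a level $j_0$, and let $\bar f(y)$ be the supremum of $f$ on $V_{j_0}(y)$. The sampler has three steps.
\begin{enumerate}
\item Draw $Y$ from $f$ and bracket $q(Y)$ with tolerance $1/2$. Let $a^*$ be the lower bound and $j_1$ the deepest level reached.
\item Starting from $I_0=\Omega$, choose a child $I_{j+1}$ of $I_j$ with probability $q_{I_{j+1}}(Y)/q_{I_j}(Y)$. Stop at the first level $\ell\ge\max(j_0,j_1)$ with $u_{I_\ell}(Y)\le1/2$. Put $I=I_\ell$ and $V=V_\ell(Y)$.
\item Draw $x$ uniformly from $R=\{x\in I:P_I(x)\in V^{e_\ell}\}$ and evaluate $y=h(x)$. Pass a first test with probability $1_V(y)f(y)/\bar f(Y)$. If it is passed, pass a second test with probability $a^*/q(y)$. Return $X=x$ if both are passed, and otherwise repeat this step.
\end{enumerate}

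\begin{theorem}\label{thm:exact}
Let $r>d+1$ and let $f$ be bounded. The sampler is exact, and with $j_0=0$ it satisfies
\[
\sup_{h\in\cH_r(f)}\E N\le C\|f\|_\infty .
\]
If $f$ is $\Lambda$-Lipschitz and $j_0=\lceil\log_2(2+\Lambda)\rceil$, then for every $\gamma>(d+1)/r$,
\[
\sup_{h\in\cH_r(f)}\E N\le C_\gamma\big(\|f\|_\infty^\gamma+\log(2+\Lambda)\big).
\]
\end{theorem}
\begin{proof}
\emph{Exactness.} Almost surely $q(Y)>0$ and $S(Y)<\infty$, so steps 1 and 2 end. Step 1 would run identically for every point of $V$. Hence $a^*\le q\le2a^*$ almost everywhere on $V$, and the second test passes with probability between $1/2$ and $1$.

Imagine that the descent in step 2 is continued forever. For $I\in\cD_j$ and a cell $V$ of level $j$,
\[
\Pr(I_j=I,\ Y\in V)=\int_V\frac{fq_I}{q}=\pi_h(I\cap h^{-1}(V)).
\]
Whether $\ell=j$ is determined by the pair $(I_j,V_j(Y))$. So the sets $I\cap h^{-1}(V)$ attached to the terminal pairs are disjoint up to null sets. Each is selected with its $\pi_h$-probability, and these probabilities sum to one. By (\ref{eq:interp}), $R$ contains $I\cap h^{-1}(V)$. Step 3 is thus rejection sampling from $\pi_h$ conditioned on the selected set, and $X$ has distribution $\pi_h$.

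\emph{Cost of steps 1 and 2.} If $\ell>j_0$, some cube $I'$ of level $\ell-1$ has $u_{I'}(Y)>1/2$, either in step 1 or in step 2. Therefore
\begin{equation}\label{eq:level}
\ell=j_0\quad\text{or}\quad\ell\le2S(y)\ \text{ for all }y\in V .
\end{equation}
Step 1 splits at most $2S(Y)$ cubes. In step 2, a cube of level $i$ appears in the sum (\ref{eq:decision}) for at most $i+1$ decisions. Given $Y$, the two steps therefore cost at most $C(1+j_0+S(Y))$ in expectation.

\emph{Number of trials in step 3.} Taking $g=P_I$ in the definition of $b_I$ gives $|R|\le b_I(Y)|V^{e_\ell}|\le Cb_I(Y)|V|$. Also $q_I\ge b_I(Y)/2>0$ almost everywhere on $V$. A trial therefore succeeds with probability at least $c\int_Vf/\int_V\bar f$.

For each cell $V$ of level $j$ we have $\Pr(\ell=j,\,Y\in V)\le\int_Vf$. So the expected number of trials is at most $C\sum\int_V\bar f$, summed over the levels and cells at which step 2 can stop. By (\ref{eq:level}), a point $y$ lies in at most $1+2S(y)$ of these cells. The sum is thus at most $C\int\bar f(1+S)$.

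\emph{Cost of the second tests.} By (\ref{eq:decision}), a second test at $y$ has expected cost at most $C(1+S(y))$. It passes with probability at least $1/2$. So the expected number of second tests made with $y$ in a set $E$ is at most $2\Pr(h(X)\in E)=2\int_Ef$. Their total expected cost is at most $C\int f(1+S)$.

Altogether,
\[
\E N\le C\Big(j_0+\int\bar f\,(1+S)\Big).
\]
The function $\bar f$ is bounded by $\|f\|_\infty$ and is supported in a fixed bounded set. Lemma \ref{lem:sum} with $p=1$ gives the first bound. In the Lipschitz case, the choice of $j_0$ gives $\int\bar f\le C$. As $\|f\|_\infty\ge2^{-m}$, we may assume $\gamma<1$. H\"older's inequality with $p=1/\gamma$ gives
\[
\int\bar fS\le\|\bar f\|_1^{1-\gamma}\|\bar f\|_\infty^\gamma\|S\|_p\le C_\gamma\|f\|_\infty^\gamma ,
\]
and the second bound follows.
\end{proof}

By Proposition \ref{prop:needle}, the second bound is false for every $\gamma<(d+1)/r$. This remains so if we allow any input distribution and an output error of $1/4$.

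\section{An Application: Other Input Distributions}
The distribution $\pi_h$ weighs all parts of a fibre against each other. If only the output distribution matters, it is enough to find one regular point of the fibre. The interpolants of section \ref{sec:exact} can certify such a point, and one exists under about half as much smoothness.

We use the following form of Sard's theorem \cite{yomdin83,moreira}. If $h$ has smoothness $r>1$ and $0\le\nu<m$, then the image of the set of interior points where $Dh$ has rank at most $\nu$ has Hausdorff dimension at most $\nu+(n-\nu)/r$.

\begin{theorem}\label{thm:other}
Let $f$ be bounded. Suppose that $r>d/2+1$, or that $m=1$ and $r>1$. There is a sampler that, for every $h\in\cH_r(f)$, stops almost surely and returns $X$ such that $h(X)$ has density exactly $f$.
\end{theorem}
\begin{proof}
We first show that almost every $y\in h((0,1)^n)$ has an interior preimage where $Dh$ has rank $m$. For $m\ge2$, the points of rank at most $m-2$ have an image of dimension at most $m-2+(d+2)/r<m$, which is null.

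Near a point of rank $m-1$, after reordering the outputs, there are $C^1$ coordinates on a product of balls in which $h(v,z)=(v,g(v,z))$ with $g$ scalar. For fixed $v$, the range of $g(v,\cdot)$ is an interval. Apart from its endpoints, it is covered by the images of countably many segments. On each segment the critical values of $g(v,\cdot)$ are null, by Sard's theorem for $C^1$ functions of one variable. So almost every value in the range is taken at a point with $\partial_zg\ne0$. Fubini's theorem and a countable covering prove the assertion.

A \emph{candidate} consists of an invertible rational $m\times m$ matrix $A$ and a closed $m$-dimensional ball $\Sigma\subset(0,1)^n$. The ball is parallel to $m$ of the axes and has rational centre $x_0$ and rational radius $\rho$. Enumerate the candidates and draw $Y$ from $f$. At stage $j$, compute $P_I$ for all $I\in\cD_j$. For each of the first $j$ candidates, check whether the bounds (\ref{eq:interp}) certify that
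\begin{equation}\label{eq:cert}
\sup_\Sigma\|A^{-1}D_\Sigma h-\mathrm{Id}\|<\frac12,\qquad\sup_{y\in V_j(Y)}|A^{-1}(y-h(x_0))|<\frac\rho2 .
\end{equation}
Here $D_\Sigma$ is the derivative along $\Sigma$. Stop at the first success.

Since $f=0$ almost everywhere on $\{q=0\}$, the point $Y$ almost surely has an interior preimage of rank $m$. Some candidate near it satisfies (\ref{eq:cert}) with a fixed margin for all large $j$, so the search ends. Its result is the same for all points of the final cell $V=V_j(Y)$. The final cells are therefore disjoint, and each is reached with probability $\int_Vf$.

By (\ref{eq:cert}) and the contraction principle, $h$ is injective on $\Sigma$ and $V\subset h(\Sigma)$. Draw uniform points $x\in\Sigma$, accepting with probability
\[
1_V(h(x))\,\frac{f(h(x))}{\|f\|_\infty}\,\frac{|\det D_\Sigma h(x)|}{2^m|\det A|}.
\]
By (\ref{eq:interp}) the determinant can be enclosed to any accuracy, so each decision almost surely takes finitely many evaluations. A change of variables shows that the image of the first accepted point has density $f1_V/\int_Vf$. Averaging over $V$ gives $f$.
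\end{proof}

For $m\ge2$ this matches Theorem \ref{thm:fail}(ii). In the range $d/2+1<r<d+1$, the input sampling problem can thus be solved exactly, although the particular solution (\ref{eq:pi}) cannot even be approximated in the worst case.

\section{Conclusion}
The input distribution of \cite{med} can be sampled exactly from a black box, at bounded expected cost for every bounded target, if and only if the smoothness of the model exceeds $n-m+1$. Above this value, bracketing the probing term removes the error that estimating it would introduce. Below it, no use of finitely many evaluations gives a worst case guarantee. With at least two outputs, the freedom to choose another input distribution moves the threshold for solvability to $(n-m)/2+1$ and no further.

We have not determined the cost of approximate sampling at $r=n-m+1$, or what happens at $r=(n-m)/2+1$. Our brackets are defined by extremal problems, so a practical version of the sampler would also need an efficient way to bound them.

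\end{document}
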